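# Do Non-Equivariant Equilibrium Approximators Do Any Better?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant Nash equilibrium (NE) approximators are known to lose social welfare in games with symmetries. This loss has been measured against arbitrary functions, but the practical alternative to an equivariant network is another network, which is continuous. We determine how much of the loss survives this comparison when an approximator must handle every description of a game obtained by adding mixed strategies as actions. For $n$-player games with symmetry group $G$, the worst welfare ratio is exactly $(q/|G|)^{n-1}$, where $q$ is the largest prime power dividing $|G|$. If the outputs must be accurate equilibria, the ratio is $1$ when $|G|$ is a prime power and $0$ otherwise. For every group of the second kind, it is undecidable whether dropping equivariance helps in a given bimatrix game. When it does help, no computable function bounds the size of the network needed.

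## 1 Introduction

An equivariant NE approximator relabels its output when the actions of its input are relabeled. On a game with symmetries, it must therefore return a symmetric strategy profile. Duan, Ma and Deng (2023, Theorems 5.3 and 5.7) show that this is costly. Some equilibria are never found, welfare can shrink by a factor $M^{N-1}$ with $N$ players and $M$ actions, and the factor is unbounded for exact equilibrium oracles. They suggest weighing these losses against the better generalization of equivariant architectures.

Their benchmark is the class of all functions. We ask how much of the lost welfare a non-equivariant *network* can recover.

On finitely many inputs a network can memorize any answers, so we need a natural family of inputs for a given game. We use its *meta-games*, whose actions are mixed strategies of the game. These are the inputs that an approximator receives inside PSRO (Lanctot et al., 2017; Feng et al., 2021). We keep only the meta-games in which every pure action is available, so all of them describe the same strategic situation.

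### 1.1 Our Contributions

Let $G$ be the symmetry group of an $n$-player game, and let $q$ be the largest prime power dividing $|G|$.

First, every continuous approximator respects any given subgroup of prime-power order on some meta-game (Theorem 4.1). If $|G|$ is a prime power, dropping equivariance therefore gains nothing.

Second, we find the exact price of equivariance for every $G$. The worst welfare ratio is $|G|^{1-n}$ against arbitrary functions and $(q/|G|)^{n-1}$ against continuous ones (Theorem 4.3). For accurate approximators, the latter ratio obeys a zero-one law (Theorem 4.4). Over all groups, the order $M^{1-N}$ persists against continuous competitors (Theorem 4.5).

Third, fix any $G$ whose order is not a prime power, such as $\mathbb Z_6$. No algorithm decides whether dropping equivariance improves equilibrium welfare in a given bimatrix game with this group (Theorem 5.2). The networks that realize an improvement can be uncomputably large (Corollary 5.3).

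### 1.2 Further Related Work

Symmetric equilibria always exist (Nash, 1951), and Tewolde et al. (2025) study their computation. Liu et al. (2024) describe the ties that equivariant game embeddings cannot break. Treating added mixed strategies as irrelevant is the invariance principle of Kohlberg and Mertens (1986). Dym, Lawrence and Siegel (2024) prove that continuous canonicalization is often impossible. Soleymani et al. (2026) give topological barriers for learning dynamics, whereas we study maps from games to strategies.

The special role of prime powers is familiar from Borsuk–Ulam theory (Bartsch, 1992; Avvakumov and Kudrya, 2019). The closest mathematical work is by Knudsen and Weinberger (2024). They show that the least support size of a continuous equivariant choice of measures on $G$, over a contractible free $G$-space, lies between $q$ and $3q$. We follow them in combining the Sullivan conjecture with acyclic complexes whose stabilizers have prime-power order. Their estimate would give the upper bound in Theorem 4.3 up to a factor $3^{n-1}$. To our knowledge, the exact ratio, the results on equilibria and the undecidability theorems are new.

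Our undecidability proof starts from the Adian–Rabin construction (Rabin, 1958). Deducing uncomputable growth from such a reduction is an idea of Nabutovsky (1995).

### 1.3 Organization

Section 2 sets up the comparison, and Section 3 translates it into topology. Section 4 analyzes the price of equivariance, and Section 5 analyzes decidability. Section 6 concludes. The proofs are in the appendices.

## 2 Preliminary

### 2.1 Game Theory

**Normal-form game.** A game $u$ has $n\ge2$ players, action sets $\mathcal A_i$ of size at most $M$, and payoffs $u_i\in[0,1]$. Let $\Sigma=\prod_i\Delta\mathcal A_i$. The welfare and exploitability of $\sigma\in\Sigma$ are
$$\mathrm{SW}(\sigma,u)=\sum_i u_i(\sigma),\qquad \mathcal E(\sigma,u)=\max_{i,a_i}\big(u_i(a_i,\sigma_{-i})-u_i(\sigma)\big).$$

The *slice* of an action $a_i$ is the vector $(u_j(a_i,a_{-i}))_{j,a_{-i}}$. Throughout, the base game $u$ is *irredundant*: each player's slices are affinely independent. Redundant actions will enter through meta-games.

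**Symmetry group.** The group $\mathrm{Aut}(u)$ consists of the tuples $\rho=(\rho_i)$ of action permutations with $\rho u=u$. A *$p$-group* is a group whose order is a power of the prime $p$. We count $1$ as a prime power.

**Definition 2.1 (Meta-game).** A *population* of size $K\ge M$ is an array $B=(B_{i,t})_{i\in[n],t\in[K]}$ with $B_{i,t}\in\Delta\mathcal A_i$, in which every pure action of every player occurs. Let $\mathcal B_K$ be the space of populations. The *meta-game* $u^B$ has payoffs
$$u^B_j(t_1,\dots,t_n)=u_j(B_{1,t_1},\dots,B_{n,t_n}).$$

A profile $\tau$ of $u^B$ induces the profile $B\tau\in\Sigma$, where $(B\tau)_i=\sum_t\tau_i(t)B_{i,t}$. The two profiles have the same welfare and the same exploitability.

### 2.2 Equilibrium Approximator

An NE approximator of size $K$ maps games with $K$ actions per player to product strategies. We compare three classes:

- $\mathcal F_{\rm general}$ contains all approximators.
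- $\mathcal F_{\rm cont}$ contains the continuous ones.
- $\mathcal F_{\rm both}$ contains those with $f(\pi v)=\pi f(v)$ for all games $v$ and all tuples $\pi$ of action permutations. These satisfy both PPE and OPI in the terminology of Duan et al. (2023). We call them *equivariant*.

**Definition 2.2 (Guaranteed welfare).** For $\epsilon\in(0,\infty]$, let
$$U(c,\epsilon)=\{\sigma\in\Sigma:\mathrm{SW}(\sigma,u)>c,\ \mathcal E(\sigma,u)<\epsilon\}.$$
An approximator $f$ of size $K$ *secures* a set $U$ if $Bf(u^B)\in U$ for all $B\in\mathcal B_K$. A class secures $U$ if it contains such an approximator for every $K\ge M$. Put
$$W_\epsilon(\mathcal F,u)=\sup\{c:\mathcal F\text{ secures }U(c,\epsilon)\},\qquad W_0=\lim_{\epsilon\downarrow0}W_\epsilon .$$

Thus $W_\infty$ imposes no accuracy requirement, while $W_0$ requires arbitrarily accurate equilibria. The approximator may be tailored to $u$, $K$ and $\epsilon$.

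**Definition 2.3 (Worst welfare ratio).** For a finite group $G$, let
$$\mathrm{SWR}^{\epsilon}_{n,G}(\mathcal F_1,\mathcal F_2)=\inf_u\frac{W_\epsilon(\mathcal F_1,u)}{W_\epsilon(\mathcal F_2,u)},$$
where $u$ ranges over $n$-player games with $\mathrm{Aut}(u)\cong G$ and positive denominator.

## 3 Continuous Equilibrium Approximator

This section describes what each class can secure. A *$G$-map* is a continuous equivariant map.

**Definition 3.1 (Receptive space).** A $G$-space $X$ is *receptive* if every finite free $G$-CW complex has a $G$-map to $X$.

A space with a fixed point is receptive. So is the target of any $G$-map from a receptive space.

The group $G=\mathrm{Aut}(u)$ acts on populations by $(\rho B)_{i,t}=\rho_iB_{i,t}$. An approximator cannot detect this action.

**Lemma 3.2.**

1. We have $u^B=u^{B'}$ if and only if $B'=\rho B$ for some $\rho\in G$.
2. Let $H\le G$ and $K\ge(d+1)M$. Every finite free $H$-complex of dimension $d$ has an $H$-map to $\mathcal B_K$.

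Hence $B\mapsto Bf(u^B)$ is a $G$-map for *every* continuous $f$, whatever its architecture.

**Lemma 3.3.** Let $U\subseteq\Sigma$ be open and $G$-invariant.

1. $\mathcal F_{\rm general}$ secures $U$ if and only if $U$ is nonempty.
2. $\mathcal F_{\rm cont}$ secures $U$ if and only if $U$ is receptive.
3. If $U$ has a $G$-fixed point, continuous members of $\mathcal F_{\rm both}$ secure it at every size. Otherwise no member of $\mathcal F_{\rm both}$ secures it at any size.

### 3.1 Receptive Complexes

The next three lemmas are known or follow directly from standard results. We include their derivations.

**Lemma 3.4.** If $P$ is a $p$-group, every receptive finite simplicial $P$-complex has a fixed point.

A complex is *$p$-acyclic* if its reduced homology with coefficients in $\mathbb F_p$ vanishes.

**Lemma 3.5.** Let $X$ be a simply connected finite simplicial $G$-complex. Suppose that for each prime $p$ dividing $|G|$, some $p$-acyclic $G$-complex has a $G$-map to $X$. Then $X$ is receptive.

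For each such prime, let $S_p$ be a Sylow $p$-subgroup. Let $J_p=(G/S_p)^{*r}$ be the join of $r$ copies of the finite set $G/S_p$. Every point stabilizer of $J_p$ is a $p$-group.

**Lemma 3.6.** There is $r=r(G)\ge3$ such that every simply connected finite simplicial $G$-complex containing all the $J_p$ is receptive.

We fix this $r$ from now on.

### 3.2 From Complexes to Games

Call a nonempty finite simplicial $G$-complex *admissible* if pairwise adjacent vertices always span a simplex and no simplex has two vertices in one orbit. Joins of finite $G$-sets and barycentric subdivisions are admissible.

**Lemma 3.7.** Let $X$ be admissible, with vertex stabilizers of order at most $s$. Given $n\ge2$ and a rational $\eta\in(0,1/3)$, one can compute an irredundant $n$-player game $u=u(X,\eta)$ with rational payoffs and $\mathrm{Aut}(u)=G$, such that:

1. There is a $G$-map from $X$ to the set of NEs of welfare $1+3\eta$, which is the largest welfare in $u$.
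2. Some $G$-fixed NE has welfare $3\eta$.
3. Every $G$-fixed profile has welfare at most $(s/|G|)^{n-1}+3\eta$.
4. For every $c>3\eta$, there is a $G$-map from $U\big(c,\eta(c-3\eta)/2\big)$ to $X$.

In this game, one player names a simplex and the others try to name vertices of it. The encoding is inspired by Dowker (1952). One player also has an outside option, in the spirit of the $3\times3$ example of Duan et al. (2023).

## 4 Theoretical Analysis of the Price of Equivariance

### 4.1 Equilibrium Selection

**Theorem 4.1.** For all $n$ and $M$, there is $K$ with the following property. Let $u$ have $n$ players and at most $M$ actions each, and let $P\le\mathrm{Aut}(u)$ be a $p$-group. For every continuous approximator $f$ of size $K$, there is a population $B$ such that $Bf(u^B)$ is fixed by $P$.

The proof applies Lemma 3.4 to the asymmetric part of the output. See Appendix B.1. Combining the theorem with Lemma 3.3(3) gives the following.

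**Corollary 4.2.** If $|\mathrm{Aut}(u)|$ is a prime power, then $W_\epsilon(\mathcal F_{\rm cont},u)=W_\epsilon(\mathcal F_{\rm both},u)$ for all $\epsilon\in[0,\infty]$.

The $2\times2$ and $3\times3$ games that Duan et al. use to illustrate the limitations of equivariance both have group $\mathbb Z_2$. On their meta-games, every network has the same worst-case limitations.

### 4.2 Social Welfare

**Theorem 4.3.** Let $G$ be a finite group, and let $q$ be the largest prime power dividing $|G|$. For every $n\ge2$,
$$\mathrm{SWR}^\infty_{n,G}(\mathcal F_{\rm both},\mathcal F_{\rm general})=\Big(\frac1{|G|}\Big)^{n-1},\qquad 
\mathrm{SWR}^\infty_{n,G}(\mathcal F_{\rm both},\mathcal F_{\rm cont})=\Big(\frac q{|G|}\Big)^{n-1}.$$

Thus requiring the competitor to be continuous removes exactly the part of the loss that belongs to the largest Sylow subgroup. For accurate approximators, the loss is all or nothing.

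**Theorem 4.4.** For every finite group $G$ and every $n\ge2$,
$$\mathrm{SWR}^0_{n,G}(\mathcal F_{\rm both},\mathcal F_{\rm cont})=\begin{cases}1,&\text{if }|G|\text{ is a prime power},\\0,&\text{otherwise.}\end{cases}$$

Both theorems are proved by applying Lemma 3.7 to the join of the $J_p$. See Appendices B.2 and B.3.

The games behind the value $0$ necessarily have infinitely many equilibria. If there are only finitely many, then for small $\epsilon$ the $\epsilon$-equilibria lie in disjoint small balls around them. A connected free $G$-complex maps into one ball, whose center is then $G$-fixed. Hence the two values of $W_0$ agree.

We also state the price in terms of the numbers of players and actions.

**Theorem 4.5.** Let $N\ge2$ and $M\ge5$. Over games with at most $N$ players and at most $M$ actions each,
$$\Big(\frac1M\Big)^{N-1}\le\ \inf_u\frac{W_\infty(\mathcal F_{\rm both},u)}{W_\infty(\mathcal F_{\rm cont},u)}\ \le\Big(\frac6{M-2}\Big)^{N-1}.$$

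The lower bound is inherited from Duan et al. The upper bound uses two orbits of coprime sizes. See Appendix B.4.

## 5 Theoretical Analysis of Decidability

A designer would like to know whether dropping equivariance helps in the game at hand. For groups of prime-power order, Corollary 4.2 says that it never does. In this section, $G$ is any fixed finite group whose order is **not** a prime power.

**Theorem 5.1.** From a Turing machine $T$, one can compute an admissible $G$-complex $X_T$ without $G$-fixed points, such that:

1. If $T$ halts, then $X_T$ is receptive.
2. If $T$ does not halt, then the $r$-dimensional free complex $G^{*(r+1)}$ has no $G$-map to $X_T$.

The complex contains every $J_p$, and it is simply connected when $T$ halts. Otherwise, its universal cover keeps the different primes apart. See Appendix C.1.

**Theorem 5.2.** Fix a rational $\delta\in(0,1)$. From a Turing machine $T$, one can compute a rational bimatrix game $u_T$ with $\mathrm{Aut}(u_T)=G$ and
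$$W_0(\mathcal F_{\rm both},u_T)=\delta,\qquad W_0(\mathcal F_{\rm cont},u_T)=\begin{cases}1+\delta,&\text{if }T\text{ halts},\\ \delta,&\text{otherwise.}\end{cases}$$
In particular, it is undecidable whether the two values are equal.

This has a consequence for network size. By a *ReLU approximator* we mean a ReLU network with arbitrary real weights, followed by Euclidean projection onto the strategy simplices.

**Corollary 5.3.** There is a family of $M\times M$ bimatrix games with group $G$, with $M$ varying, for which the following holds. Consider the task of achieving welfare above $1/2$ and exploitability below $1/100$ on all meta-games of size $(r+1)M$.

1. No equivariant approximator solves the task.
2. Some ReLU approximator solves it.
3. The number of neurons required is not bounded by any computable function of $M$.

## 6 Conclusion and Future Work

We compared equivariant NE approximators with continuous ones on the meta-games of a fixed game. Equivariance costs nothing when the symmetry group has prime-power order. For every other group, its worst-case cost is determined by the index of the largest Sylow subgroup, and it becomes unbounded for accurate approximators. Whether a particular game incurs the latter cost is undecidable.

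All our guarantees concern the worst meta-game. Average-case versions for Lipschitz networks remain open. We also do not determine the constant in Theorem 4.5 or give an explicit population size in Theorem 4.1.

## References

- S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. arXiv:1910.12628, 2019.
- T. Bartsch. On the existence of Borsuk–Ulam theorems. *Topology* 31, 1992.
- A. K. Bousfield and D. M. Kan. *Homotopy Limits, Completions and Localizations*. Springer, 1972.
- G. Carlsson. Equivariant stable homotopy and Sullivan's conjecture. *Invent. Math.* 103, 1991.
- A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.
- C. H. Dowker. Homology groups of relations. *Ann. of Math.* 56, 1952.
- E. Dror, W. G. Dwyer and D. M. Kan. An arithmetic square for virtually nilpotent spaces. *Illinois J. Math.* 21, 1977.
- Z. Duan, Y. Ma and X. Deng. Are equivariant equilibrium approximators beneficial? arXiv:2301.11481, 2023.
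- W. Dwyer, H. Miller and J. Neisendorfer. Fibrewise completion and unstable Adams spectral sequences. *Israel J. Math.* 66, 1989.
- N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- X. Feng et al. Neural auto-curricula in two-player zero-sum games. *NeurIPS*, 2021.
- S. Jackowski, J. McClure and B. Oliver. Homotopy classification of self-maps of $BG$ via $G$-actions. *Ann. of Math.* 135, 1992.
- B. Knudsen and S. Weinberger. On the analog category of finite groups. arXiv:2411.14958, 2024.
- E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica* 54, 1986.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.
- S. Liu, L. Marris, G. Piliouras, I. Gemp and N. Heess. NfgTransformer: Equivariant representation learning for normal-form games. arXiv:2402.08393, 2024.
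- R. Lyndon and P. Schupp. *Combinatorial Group Theory*. Springer, 1977.
- A. Nabutovsky. Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres. *Comm. Pure Appl. Math.* 48, 1995.
- J. Nash. Non-cooperative games. *Ann. of Math.* 54, 1951.
- M. O. Rabin. Recursive unsolvability of group theoretic problems. *Ann. of Math.* 67, 1958.
- J.-P. Serre. *Trees*. Springer, 1980.
- A. Soleymani, G. Farina, P. Jaillet and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.
- E. Tewolde, B. H. Zhang, C. Oesterheld, T. Sandholm and V. Conitzer. Computing game symmetries and equilibria that respect them. *AAAI*, 2025.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.2

**Part 1.** If $\rho\in G$, then $u(\rho\sigma)=u(\sigma)$ for all $\sigma$, so $u^{\rho B}=u^B$.

Conversely, suppose $u^B=u^{B'}$ and fix a player $i$. Her slice of $u^B$ at $t$ equals $L_B(B_{i,t})$, where $L_B(x)$ lists all payoffs when she plays $x$ against members of the other players' populations. The map $L_B$ is affine. It is injective because those populations contain all pure actions and $u$ is irredundant. Its image is the convex hull of her slices of $u^B$, because her own population contains all pure actions.

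The same holds for $B'$. Hence $L_{B'}^{-1}L_B$ is an affine automorphism of $\Delta\mathcal A_i$, that is, a permutation $\rho_i$. It satisfies $B'_{i,t}=\rho_iB_{i,t}$. Evaluating $u^B=u^{B'}$ at the positions of pure actions gives $u(a)=u(\rho a)$ for all $a$.

**Part 2.** Appending uniform strategies gives $H$-maps $\mathcal B_K\to\mathcal B_{K'}$ for $K'\ge K$. For $K'=K+M$, this map is null-homotopic. First move the appended entries linearly to a fixed list containing all pure actions. Then move the original entries linearly to the uniform strategy. All pure actions remain present throughout.

Map one vertex of each orbit of the free complex to any point of $\mathcal B_M$, and extend equivariantly. Suppose the $(j-1)$-skeleton has been mapped to $\mathcal B_{jM}$. In $\mathcal B_{(j+1)M}$, the boundary of each $j$-cell is null-homotopic. Extend over one cell of each orbit and translate by $H$. ∎

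### A.2 Proof of Lemma 3.3

**Part 1.** Necessity is clear. For each meta-game, choose a population $B$ that produces it and a profile $\tau$ with $B\tau\in U$. Every other population producing it has the form $\rho B$, and $\rho B\tau\in U$.

**Part 2.** If a continuous $f$ secures $U$, then $B\mapsto Bf(u^B)$ is a $G$-map $\mathcal B_K\to U$. If this happens for every $K$, then $U$ is receptive by Lemma 3.2(2).

Conversely, $\mathcal B_K$ is a union of faces of a product of simplices. The group $G$ acts on it freely, because each population contains all pure actions. After barycentric subdivision it is a finite free $G$-complex, so there is a $G$-map $h:\mathcal B_K\to U$.

For $\theta\in(0,1)$, define
$$w_{i,a}(t;B)=\frac{(B_{i,t}(a)-1+\theta)_+}{\sum_{t'}(B_{i,t'}(a)-1+\theta)_+},\qquad 
f(u^B)_i(t)=\sum_{a\in\mathcal A_i}h(B)_i(a)\,w_{i,a}(t;B).$$
The denominators are at least $\theta$. The formula for $f$ is continuous in $B$ and is unchanged when $B$ is replaced by $\rho B$. By Lemma 3.2(1) and compactness, it defines a continuous function on the closed set of meta-games. Extend it to all games by the Tietze theorem, followed by projection onto the strategy simplices.

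For each $i$, the strategy $(Bf(u^B))_i$ is within $2\theta$ of $h(B)_i$ in $\ell_1$. The image of $h$ is compact and $U$ is open, so $f$ secures $U$ when $\theta$ is small.

**Part 3.** If $U$ has a fixed point, take $h$ to be constant in the construction above. On meta-games, the resulting $f$ commutes with reordering each player's population. Averaging $\pi^{-1}f(\pi v)$ over all $\pi$ gives a continuous equivariant approximator that agrees with $f$ on meta-games.

Conversely, let $B$ list each pure action once and fill the remaining positions with uniform strategies. Each $\rho\in G$, extended by the identity on those positions, is a symmetry of $u^B$. For equivariant $f$, it therefore fixes $f(u^B)$, and hence fixes $Bf(u^B)$. ∎

### A.3 Proofs of Lemmas 3.4 to 3.6

We work with simplicial sets. Let $X_p^\wedge$ and $X_{\mathbb Q}$ denote the $\mathbb F_p$-completion and $\mathbb Q$-completion of Bousfield and Kan (1972). Both are functorial and take values in Kan complexes.

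Let $EG$ be the standard contractible free simplicial $G$-set, which is finite in each degree, and put $Z^{hG}=\mathrm{Map}_G(EG,Z)$. For any free $G$-complex $A$, the functor $\mathrm{Map}_G(A,-)$ preserves weak equivalences and homotopy pullbacks of the underlying Kan complexes.

We use three established results.

- **Sullivan conjecture** (Carlsson, 1991; Dwyer, Miller and Neisendorfer, 1989). For a $p$-group $P$ and a finite $P$-complex $X$, the map $(X^P)^\wedge_p\to(X^\wedge_p)^{hP}$ is a weak equivalence.
- **Arithmetic square** (Dror, Dwyer and Kan, 1977). A simply connected $X$ is naturally the homotopy pullback of $X_{\mathbb Q}\to(\prod_pX_p^\wedge)_{\mathbb Q}\leftarrow\prod_pX_p^\wedge$.
- **Acyclic complexes** (Jackowski, McClure and Oliver, 1992, Theorem 2.14; see also Knudsen and Weinberger, 2024, Section 3). For every finite $G$ and prime $p$, there is a finite-dimensional $p$-acyclic $G$-CW complex $Y_p$ whose stabilizers are $p$-groups.

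**Proof of Lemma 3.4.** Subdivide the receptive complex $X$ and regard it as a finite simplicial $P$-set. For each $d$, there is a $P$-map
$$|\mathrm{sk}_dEP|\to|X|\to|X_p^\wedge|.$$
Since $X_p^\wedge$ is Kan, the set $C_d$ of simplicial $P$-maps $\mathrm{sk}_dEP\to X_p^\wedge$ is nonempty.

The completion is the totalization of a cosimplicial simplicial set that is finite in each bidegree. Thus $C_d$ is a closed subset of a product of finite sets, and the restrictions $C_{d+1}\to C_d$ are continuous. By compactness, their inverse limit is nonempty. Hence $(X_p^\wedge)^{hP}\ne\emptyset$, and the Sullivan conjecture gives $X^P\neq\emptyset$. ∎

**Proof of Lemma 3.5.** Let $Z$ be a simply connected Kan complex with a $G$-action, and suppose $|G|$ is invertible on its homotopy groups. Then $Z^{hG}$ is nonempty and connected, because the obstruction groups $H^{j+1}(G;\pi_jZ)$ and $H^j(G;\pi_jZ)$ vanish for $j\ge2$. This applies to both rational corners of the arithmetic square, and to $X_p^\wedge$ when $p\nmid|G|$.

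If $p$ divides $|G|$, take a $G$-map $Y\to X$ with $Y$ $p$-acyclic. Completion turns mod $p$ homology isomorphisms into weak equivalences, so $Y_p^\wedge$ is contractible. Therefore $(Y_p^\wedge)^{hG}$ is nonempty, and so is $(X_p^\wedge)^{hG}$.

It follows that $(\mathrm{Sing}|X|)^{hG}$ is a homotopy pullback of two nonempty spaces over a connected space. It is thus nonempty, which gives a $G$-map $|EG|\to|X|$. Every free $G$-complex has a $G$-map to $|EG|$. ∎

**Proof of Lemma 3.6.** Choose $r\ge3$ larger than $\dim Y_p$ for all $p$ dividing $|G|$. For every $p$-subgroup $Q$, the set $(G/S_p)^Q$ is nonempty by Sylow's theorem. Hence $J_p^Q=((G/S_p)^Q)^{*r}$ is $(r-2)$-connected. A $G$-map $Y_p\to J_p$ can therefore be built one orbit of cells at a time. Apply Lemma 3.5. ∎

### A.4 Proof of Lemma 3.7

**Actions.** Choose $k\ge2$ and lists $F_1,\dots,F_k$ of all nonempty simplices and $v_1,\dots,v_k$ of all vertices of $X$, allowing repetitions. Each player's action set $\mathcal A$ consists of two copies of the free $G$-set $G\times[k]$, called *active* and *blank*. Let $a\mapsto a'$ exchange the copies.

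The active action $(g,j)$ names the simplex $gF_j$ for player 1 and the vertex $gv_j$ for every other player. A pure profile is a *hit* if all its actions are active and all named vertices lie in the named simplex. Otherwise it is a *miss*. Fix one blank orbit $O\subset\mathcal A$, and call the misses outside $O^n$ *ordinary*.

**Payoffs.**

- Player 1 receives $1$ on hits and $\eta$ on $O^n$. On each $G$-orbit of ordinary misses she receives a value in $(0,\eta)$, chosen below.
- Player 2 receives $3\eta$ on hits, $2\eta$ whenever her own action is blank, and $0$ otherwise.
- All other players receive $0$.

These payoffs are $G$-invariant.

**Irredundancy.** For each $i$, form the square matrix whose $(a,b)$ entry is player 1's payoff when player $i$ plays $a$ and everyone else plays $b$. Its determinant is a polynomial in the values still to be chosen.

The entries $(a,a')$ correspond to a union of orbits of ordinary misses. Setting those values to $y$ and all other undetermined values to $0$ gives $\pm y^{|\mathcal A|}$ plus lower-order terms. So the polynomial is nonzero.

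By enumeration, we can therefore find pairwise distinct rational values in $(0,\eta)$ that make all $n$ determinants nonzero. With these values, $u$ is irredundant.

**Symmetry group.** Let $\rho\in\mathrm{Aut}(u)$, and let $b$ be a blank action outside $O$. Any profile containing $b$ is an ordinary miss, so player 1's payoff identifies its $G$-orbit. Thus $\rho$ acts on that profile as some element of $G$. By freeness, this element is determined by any one coordinate.

Define $g_j$ by $\rho_jb=g_jb$. Placing $b$ in coordinate $j$ shows that $\rho_i=g_j$ on $\mathcal A$ for every $i\ne j$. The profile $(b,\dots,b)$ shows that all $g_j$ agree. Hence $\mathrm{Aut}(u)=G$.

**Welfare.** Hits have welfare $1+3\eta$, and misses have welfare at most $3\eta$. If $\mathrm{hit}(\sigma)$ denotes the probability of a hit, then
$$\mathrm{SW}(\sigma,u)\le \mathrm{hit}(\sigma)+3\eta.\tag{1}$$

**Part 1.** Let $z\in X$ have barycentric coordinates $(z_v)$, and put $\theta=1/(k+1)$. Then $\max_vz_v>\theta$.

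Player 1 draws $\xi$ uniformly from $(0,\theta)$ and names the simplex $\{v:z_v>\xi\}$. Every other player names $v$ with probability proportional to $(z_v-\theta)_+$. Each name is played through the uniform distribution on the active actions carrying it.

This profile is continuous and equivariant in $z$, and it hits with probability one. Every player receives her largest possible payoff, so it is an NE of welfare $1+3\eta$.

**Part 2.** Let all players randomize uniformly over $O$. Any unilateral deviation is still a miss. On misses, players 1 and 2 receive at most $\eta$ and $2\eta$, which they already obtain.

**Part 3.** A $G$-fixed strategy of a player $i\ge2$ gives equal probability to vertices in the same orbit. Each orbit has at least $|G|/s$ vertices and meets a simplex at most once. So her vertex lies in any given simplex with probability at most $s/|G|$. Independence gives $\mathrm{hit}(\sigma)\le(s/|G|)^{n-1}$, and (1) applies.

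**Part 4.** Let $x_v(\sigma)$ be the probability that player 1 names a simplex containing $v$. Suppose that $x_v\le1/2$ for all $v$. Then each active action earns player 2 at most $3\eta/2$, while a blank action earns her $2\eta$. She is active with probability at least $\mathrm{hit}(\sigma)$, so
$$\mathcal E(\sigma,u)\ge\frac\eta2\,\mathrm{hit}(\sigma)\ge\frac\eta2\big(\mathrm{SW}(\sigma,u)-3\eta\big).$$

Consequently, every $\sigma\in U(c,\eta(c-3\eta)/2)$ has a vertex with $x_v>1/2$. Any two such vertices lie in a common simplex, so all of them span a simplex by admissibility. Normalizing the vector $\big((x_v-\tfrac12)_+\big)_v$ gives the required $G$-map to $X$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

We may assume that $P$ is nontrivial. Let $V$ be the orthogonal complement of the $P$-fixed vectors in $\bigoplus_i\mathbb R^{\mathcal A_i}$. Its unit sphere $S(V)$ has a finite $P$-invariant triangulation and no fixed point. By Lemma 3.4, some finite free $P$-complex $E$ has no $P$-map to $S(V)$.

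Let $K\ge(\dim E+1)M$, and suppose that no profile $Bf(u^B)$ is $P$-fixed. Projecting to $V$ and normalizing then gives a $P$-map $\mathcal B_K\to S(V)$. Composing with the map of Lemma 3.2(2) contradicts the choice of $E$.

For given $n$ and $M$, there are only finitely many permutation groups $P$. One $K$ therefore works for all games. ∎

### B.2 Proof of Theorem 4.3

**Lower bounds.** Suppose $\sigma$ is fixed by a subgroup $H$ of index $m$. The profile $\bar\sigma_i=\frac1m\sum_{g\in G/H}g\sigma_i$ is $G$-fixed. Expand its welfare multilinearly and keep only the terms in which all players use the same coset. Payoffs are nonnegative, so
$$\mathrm{SW}(\bar\sigma,u)\ge m^{1-n}\,\mathrm{SW}(\sigma,u).$$

By Lemma 3.3, $W_\infty(\mathcal F_{\rm both},u)$ is the largest welfare of a $G$-fixed profile. Taking $H$ trivial proves the first lower bound.

For the second, take $H$ to be a Sylow subgroup of order $q$. By Theorem 4.1, $W_\infty(\mathcal F_{\rm cont},u)$ is at most the largest welfare of an $H$-fixed profile.

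**Upper bounds.** For the first ratio, apply Lemma 3.7 to the discrete complex $X=G$, for which $s=1$. The ratio is at most $|G|^{1-n}+3\eta$. Let $\eta\to0$.

The second ratio never exceeds $1$, which settles the trivial group. For nontrivial $G$, let $J$ be the join of all the $J_p$. It is a join of at least three nonempty $G$-sets, so it is admissible and simply connected. By Lemma 3.6 it is receptive. Its vertex stabilizers have order at most $q$.

For $u=u(J,\eta)$, Lemmas 3.3 and 3.7 give
$$W_\infty(\mathcal F_{\rm cont},u)=1+3\eta,\qquad W_\infty(\mathcal F_{\rm both},u)\le(q/|G|)^{n-1}+3\eta.$$
Let $\eta\to0$. ∎

### B.3 Proof of Theorem 4.4

We first evaluate $W_0$ on the games of Lemma 3.7.

**Lemma B.1.** Let $X$ be admissible and have no $G$-fixed point, and let $u=u(X,\eta)$. Then $W_0(\mathcal F_{\rm both},u)=3\eta$. The value $W_0(\mathcal F_{\rm cont},u)$ equals $1+3\eta$ if $X$ is receptive, and $3\eta$ otherwise.

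*Proof.* We use Lemma 3.3 throughout. Both values are at least $3\eta$ by Lemma 3.7(2).

For $c>3\eta$ and small $\epsilon$, the set $U(c,\epsilon)$ has a $G$-map to $X$ by Lemma 3.7(4). So it has no fixed point, and it can be receptive only if $X$ is.

If $X$ is receptive, Lemma 3.7(1) shows that $U(c,\epsilon)$ is receptive for all $c<1+3\eta$ and all $\epsilon>0$. ∎

If $|G|$ is a prime power, the theorem follows from Corollary 4.2. Otherwise, the receptive complex $J$ has no $G$-fixed point, since all its stabilizers have prime-power order. Lemma B.1 gives the ratio $3\eta/(1+3\eta)$, which tends to $0$. ∎

### B.4 Proof of Theorem 4.5

**Lower bound.** Apply Theorem 5.7 of Duan et al. (2023) to the distribution concentrated on $u$. It shows that some $\mathrm{Aut}(u)$-fixed profile attains at least $M^{1-N}$ times the largest welfare. Now use Lemma 3.3.

**Upper bound.** Put $\ell=\lfloor(M-1)/2\rfloor\ge2$. Let $G=\mathbb Z_\ell\times\mathbb Z_{\ell+1}$ act by translations on $\Omega=\mathbb Z_\ell\sqcup\mathbb Z_{\ell+1}$, and give each of $N$ players the action set $\Omega$. All players receive $1$ if they choose the same action. On the remaining $G$-orbits of profiles, they receive common payoffs in $(0,\eta)$ that are distinct for distinct orbits.

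For small $\eta$, the game is irredundant. A symmetry preserves the profiles of payoff $1$, so it applies the same permutation to every player. This permutation preserves the $G$-orbit of each pair of distinct actions, so it is a translation on each part of $\Omega$. Thus $\mathrm{Aut}(u)=G$.

A $G$-fixed strategy gives each action probability at most $1/\ell$. Hence
$$W_\infty(\mathcal F_{\rm both},u)\le N(\ell^{1-N}+\eta).$$

Let $X\subset\Delta\Omega$ consist of the strategies supported on at most three actions. It is the $2$-skeleton of a simplex, so it is simply connected.

Given a prime $p$, choose $m\in\{\ell,\ell+1\}$ coprime to $p$, and choose $e\ge1$ with $p^e\equiv1\pmod m$. The map $z\mapsto z^{p^e}$ on the unit circle commutes with rotation by $\mathbb Z_m$. Its mapping telescope is a two-dimensional free $\mathbb Z_m$-complex. It is $p$-acyclic, because its only nonzero reduced integral homology group is $\mathbb Z[1/p]$.

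The telescope has a $\mathbb Z_m$-map to the simply connected complex $X\cap\Delta\mathbb Z_m$. Letting $G$ act through $\mathbb Z_m$ makes this a $G$-map. By Lemma 3.5, $X$ is receptive.

If all players use $x\in X$, the welfare is at least $N\sum_ax_a^N\ge N3^{1-N}$. So $W_\infty(\mathcal F_{\rm cont},u)\ge N3^{1-N}$. Letting $\eta\to0$ bounds the infimum by $(3/\ell)^{N-1}\le(6/(M-2))^{N-1}$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

We use the following results.

- **Adian–Rabin construction** (Rabin, 1958; Lyndon and Schupp, 1977, Section IV.4). From $T$, one can compute a finite presentation of a group $\Pi$ and a word $z$. If $T$ halts, $\Pi$ is trivial. Otherwise $z$ has infinite order in $\Pi$.
- **Dold's theorem** (Dold, 1983). For a prime $\ell$, there is no $\mathbb Z_\ell$-map from a $d$-connected complex to a free $\mathbb Z_\ell$-complex of dimension at most $d$.
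- **Bass–Serre theory** (Serre, 1980). The fundamental group of a tree of groups acts on a tree, with stabilizers conjugate to the vertex and edge groups. Every finite subgroup fixes a vertex.

**Step 1: Construction.** Take the disjoint union of the $J_p$, over the primes dividing $|G|$, and add a new vertex for each $g\in G$. For each $p$, join this vertex by an edge to the vertex $gS_p$ in the first factor of $J_p$. Call the result $X_0$.

The complex $X_0$ is connected. Each $J_p$ is simply connected, so $\pi_1(X_0)$ is free of finite rank. Fix edge loops $\gamma_1,\dots,\gamma_m$ forming a basis. None of this depends on $T$.

Let $D$ be the presentation $2$-complex of $\Pi$. For each $(g,j)\in G\times[m]$, take a copy of $D$ and a cylinder. Glue one end of the cylinder to $g\gamma_j$ and the other to the loop $z$ in this copy. The group $G$ permutes the new pieces freely.

Triangulate one piece in each orbit, translate by $G$, and subdivide barycentrically. This computes an admissible complex $X_T$ of dimension $r-1$. Points of $J_p$ have $p$-groups as stabilizers, and all remaining points have trivial stabilizers. In particular, $G$ has no fixed point.

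**Step 2: $T$ halts.** Then $D$ is simply connected, and the cylinders kill every $\gamma_j$. By van Kampen's theorem, $X_T$ is simply connected. It contains all the $J_p$, so it is receptive by Lemma 3.6.

**Step 3: The group of lifts when $T$ does not halt.** Let $\widetilde X$ be the universal cover of $X_T$. Let $\Gamma$ be the group of all lifts to $\widetilde X$ of elements of $G$. Equivalently, $\Gamma=\pi_1(EG\times_GX_T)$.

Write $G_p=\pi_1(EG\times_GJ_p)$. Since $J_p$ is simply connected, this is a copy of the whole group $G$. Van Kampen's theorem shows that $\Gamma_0=\pi_1(EG\times_GX_0)$ is the free product of the $G_p$. It also shows that $\Gamma$ is obtained from $\Gamma_0$ and $m$ copies of $\Pi$ by identifying $\gamma_j$ with $z$ in the $j$-th copy.

Both $\gamma_j$ and $z$ have infinite order. So $\Gamma$ is the fundamental group of a tree of groups with center $\Gamma_0$, leaves $\Pi$ and edge groups $\mathbb Z$. The projection $\Gamma\to G$ is trivial on the leaves. The stabilizers of the components of the preimage of $J_p$ in $\widetilde X$ are the conjugates of $G_p$.

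We need one property of $\Gamma$:
$$\text{if }p\ne\ell,\text{ then no nontrivial element of }G_p\text{ is conjugate in }\Gamma\text{ to an element of }G_\ell.\tag{2}$$
Indeed, the edge groups are torsion-free, so a nontrivial element of finite order fixes exactly one vertex of the Bass–Serre tree. For elements of $G_p$ or $G_\ell$, this is the vertex with stabilizer $\Gamma_0$. A conjugating element must fix that vertex and hence lie in $\Gamma_0$. But nontrivial elements of different factors of a free product are not conjugate.

**Step 4: No equivariant map.** The complex $E=G^{*(r+1)}$ is $(r-1)$-connected. Suppose it has a $G$-map to $X_T$. Since $E$ is simply connected, this map lifts to $E\to\widetilde X$. The lift is equivariant along a homomorphism $\psi:G\to\Gamma$ that splits the projection.

The finite group $\psi(G)$ is conjugate into a vertex group. This cannot be a leaf, since $\psi(G)$ projects onto $G$. So $\psi(G)$ is conjugate into $\Gamma_0$, and therefore into one free factor $G_p$.

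Because $|G|$ is not a prime power, some $g\in G$ has prime order $\ell\ne p$. Since $\dim\widetilde X=r-1$, Dold's theorem implies that $\psi(g)$ fixes a point of $\widetilde X$. The image of this point in $X_T$ is fixed by $g$, so it lies in $J_\ell$.

Hence $\psi(g)$ stabilizes a component of the preimage of $J_\ell$ and is conjugate into $G_\ell$. It is also nontrivial and conjugate into $G_p$. This contradicts (2). ∎

### C.2 Proof of Theorem 5.2

Take $u_T=u(X_T,\delta/3)$ with $n=2$. The stated values follow from Theorem 5.1 and Lemma B.1. Deciding whether they are equal would decide the halting problem. ∎

### C.3 Proof of Corollary 5.3

Take $\delta=1/4$, so that $\eta=1/12$. Let $M$ be the number of actions per player in $u_T$, and put $K=(r+1)M$. The task is to secure $U=U(1/2,1/100)$ at size $K$.

Since $\eta(1/2-3\eta)/2=1/96>1/100$, Lemma 3.7(4) gives a $G$-map $U\to X_T$. Thus $U$ has no fixed point, and no equivariant approximator solves the task.

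If $T$ halts, a continuous approximator solves it by Theorem 5.2. The set $\mathcal B_K$ is compact and $U$ is open, so universal approximation gives a ReLU approximator that also solves it. Our family consists of the games $u_T$ for which $T$ halts.

If $T$ does not halt, no continuous approximator solves the task. Otherwise Lemma 3.2(2) would give $G$-maps
$$G^{*(r+1)}\to\mathcal B_K\to U\to X_T,$$
contrary to Theorem 5.1.

Finally, suppose that $b(M)$ neurons suffice throughout the family for some computable function $b$. Then an arbitrary machine $T$ halts if and only if some ReLU approximator with at most $b(M)$ neurons solves the task for $u_T$. There are finitely many such architectures. For each, the existence of weights that work for all $B\in\mathcal B_K$ is a first-order sentence over the real field with rational coefficients. Tarski's decision procedure would then solve the halting problem, a contradiction. ∎
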